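# BI-CROSS-VALIDATION OF THE SVD IN HEAVY TAILED NOISE: THE LIMITS OF TUNING THE HOLDOUT SIZE

Claude

*Autonomous unpublished manuscript*

This article gives a lower bound for bi-cross-validation (BCV) of the truncated singular value decomposition (SVD). The data are an $n\times n$ constant matrix plus i.i.d. symmetric noise with a bounded density and power tails of index $\alpha\in(2,4)$. We allow any holdout design that covers the cells about evenly and whose retained blocks grow with a bounded aspect ratio. Let $\gamma=2(4-\alpha)/(4+\alpha)$. For each such design and each $\delta>0$, some choice of the constant makes the loss at the BCV rank at least $n^{\gamma-\delta}$ times the loss at the best rank, with probability tending to one. Within this model the exponent $\gamma$ is sharp, and attaining it requires the held out fraction to vanish. For a fixed number of folds we also find a range of signal strengths in which the selected rank is a power of $n$ and increases with the holdout size.

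**1. Introduction.** A noisy matrix $X=\mu+Z$ is often smoothed by truncating its SVD to $k$ terms, giving $\widehat X^{(k)}$. Extending a method of Gabriel (2002), Owen and Perry (2009) choose $k$ by bi-cross-validation. They partition

$$X=\begin{pmatrix}A&B\\ C&D\end{pmatrix},\tag{1.1}$$

predict $A$ by $B(\widehat D^{(k)})^+C$, and take the rank $\hat k$ with the least squared prediction error over a list of partitions. They judge the outcome by the regret

$$\operatorname{Reg}=\frac{L(\hat k)}{\min_kL(k)},\qquad L(k)=\|\widehat X^{(k)}-\mu\|_F^2 .$$

Their Gaussian calculations indicate that enlarging the holdout guards against overfitting. They recommend $(2\times2)$-fold or $(3\times3)$-fold BCV and leave the best size as an open problem. For Gaussian noise and fixed signal rank, Perry (2009) identified a size at which BCV tracks the best rank.

One hopes that cross-validation needs much less than Gaussian noise. The formula for the expected BCV error uses only two moments of the held out entries, and an isolated outlier does nothing to predict other cells. On the latter ground, Owen and Perry (2009), Section 7.3, read a large selected rank in microarray data as a sign of many factors rather than of heavy tails.

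Our first goal is to find how well BCV can do, with its holdout size tuned, when the noise has a variance but no fourth moment. A very simple example suffices: the entries of $X$ are i.i.d. with a small nonzero mean. Take symmetric noise with a bounded density and tail index $\alpha\in(2,4)$, and put

$$\beta=\frac4{4+\alpha},\qquad \gamma=\frac{2(4-\alpha)}{4+\alpha}=2-\alpha\beta=4\beta-2 .\tag{1.2}$$

Among the regular designs defined in Section 3, the best possible exponent for the worst case regret in this example is exactly $\gamma$. These designs range from $1\times1$ holdouts to holdouts of nearly the whole matrix. The recommended designs do worse than the best, having exponent at least $4/\alpha-1$. For Student's $t$ on three degrees of freedom the two exponents are $2/7$ and $1/3$.

Our second goal is to explain the failure. Each large noise entry in $D$ produces a singular value, and the signal may lie below many of these. The outlier terms cost little in held out prediction, so BCV accepts all of them in order to reach the signal. The final fit to $X$ then reproduces the outliers. A single factor can therefore lead BCV to a rank that grows like a power of $n$. A larger holdout weakens the retained signal faster than it weakens the outliers, and the signal moves further down the spectrum.

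Section 2 collects some known inequalities. Section 3 sets up the problem and controls the held out noise. Section 4 studies the SVD of the retained block. Section 5 proves the lower bounds and Section 6 the upper bounds. Section 7 discusses their scope.

1.1. *Related results.* The closest work is Perry (2009), Chapter 6, which gives the bias of BCV, the optimal holdout size and a weak form of consistency for Gaussian noise. Owen and Wang (2016) adapt that holdout size to heteroscedastic factor analysis and assess it by simulation. Roy, Ghosh and Basu (2025) report that standard rank criteria, including cross-validation, are sensitive to outliers, and they propose a robust criterion. We know of no earlier lower bound on the regret of BCV that holds across holdout sizes.

The effect of heavy tails on the SVD itself is well studied. Soshnikov (2004) and Auffinger, Ben Arous and Péché (2009) show that the top of the spectrum follows the largest entries. Heiny and Mikosch (2017) describe the localized eigenvectors, and Diaconu (2022) treats the top eigenvalue after a rank one perturbation. Ding, Hopkins and Steurer (2020) and Auddy and Yuan (2021) study recovery of a rank one signal when such noise impairs spectral methods. Our benchmark is the best truncated SVD, which suffers from the same outliers. The regret measures only the further loss due to the choice of rank.

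**2. Background inequalities.** Throughout, the $Z_{ij}$ are i.i.d. and symmetric, with variance 1, a bounded density, and

$$\Pr(|Z_{ij}|>t)\sim c_0t^{-\alpha}\quad\text{as }t\to\infty,\qquad c_0>0,\quad 2<\alpha<4.\tag{2.1}$$

From (1.2) we have $1/2<\beta<2/\alpha$ and $\gamma<\min(2-\alpha/2,\,4/\alpha-1)$.

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for Euclidean length, $|\cdot|_p$ for the $\ell_p$ norm and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$. "With high probability" means with probability tending to one. All limit statements also hold along subsequences.

We use Weyl's inequality $\sigma_{i+j-1}(Y_1+Y_2)\le\sigma_i(Y_1)+\sigma_j(Y_2)$, and the fact that passing to a submatrix cannot increase a singular value.

Let $Y\in\mathbb R^{M\times N}$ have independent centered entries, bounded by $t$ and with variance at most 1. The matrix Bernstein inequality [Tropp (2015), Theorem 6.1.1] gives

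$$\mathbb E\|Y\|\le\sqrt{2\max(M,N)\log(M+N)}+\tfrac13t\log(M+N).\tag{2.2}$$

For $Z\in\mathbb R^{n\times n}$, Corollary 2 of Auffinger, Ben Arous and Péché (2009) gives

$$\Pr\bigl(\|Z\|\le x(c_0n^2)^{1/\alpha}\bigr)\to\exp(-x^{-\alpha}),\qquad x>0.\tag{2.3}$$

The same limit holds for $Z_{\max}=\max_{ij}|Z_{ij}|$. Both convergences are uniform in $x$, because the limit is continuous.

Let $2<\lambda<\alpha$ and $Y=y_0+\sum_lZ_{1l}y_l$ for fixed vectors $y_l$. The Khintchine–Kahane inequality for the signs, followed by Minkowski's inequality for the magnitudes, gives

$$\mathbb E|Y|^\lambda\lesssim(\mathbb E|Y|^2)^{\lambda/2}.\tag{2.4}$$

The constant depends only on $\lambda$ and the noise distribution.

Finally, let $S_0=0,S_1,\dots,S_k$ be random variables. Suppose that $\sum\mathbb E(S_j-S_i)^2\le W$ whenever the sum is over disjoint intervals $(i,j]$. Splitting each $(0,j]$ into dyadic intervals gives the Rademacher–Menshov inequality

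$$\mathbb E\max_{j\le k}S_j^2\le(1+\log_2k)^2W.\tag{2.5}$$

**3. Cross-validating a constant matrix.** Our model is

$$X=\mu+Z\in\mathbb R^{n\times n},\qquad \mu=a\mathbf 1\mathbf 1',\tag{3.1}$$

where $a>0$ may depend on $n$. The signal has one nonzero singular value, $\kappa=na$. Changing the signs of rows and columns affects neither the noise distribution nor any squared error. So our results apply equally to $\mu=axy'$ for arbitrary sign vectors $x$ and $y$.

3.1. *Holdout designs.* A design is a nonrandom finite list of $r\times s$ submatrices to be held out. A random list that is independent of $X$ can be handled by conditioning. For each holdout we arrange $X$ as in (1.1), and write $\mu_A$, $Z_A$, $Z_B$ and so on for the corresponding blocks. The retained block $D$ is $M\times N$, where $M=n-r$ and $N=n-s$. Put

$$\nu=\sqrt{MN},\qquad\rho=\nu^2/n^2,\qquad\tau=a\nu=\kappa\sqrt\rho .$$

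Then $D=\tau ef'+Z_D$ for the unit vectors $e=\mathbf 1/\sqrt M$ and $f=\mathbf 1/\sqrt N$.

Let $D=\sum_i\sigma_iu_iv_i'$ be the SVD, and set $G_k=\sum_{i\le k}\sigma_i^{-1}v_iu_i'$ and $\widehat A_k=BG_kC$. With "ave" denoting an average over the list, $\hat k$ minimizes

$$\operatorname{BCV}(k)=\frac1{rs}\operatorname{ave}\|A-\widehat A_k\|_F^2,\qquad0\le k\le\min(M,N).$$

We call a design, or more precisely a sequence of designs, *regular* if

1. $M\asymp N\to\infty$, and
2. for some constant $w$, no cell belongs to more than a fraction $wrs/n^2$ of the holdouts.

For example, $(h\times\ell)$-fold BCV with $r=\lfloor n/h\rfloor$ and $s=\lfloor n/\ell\rfloor$ is regular with $w=4$, for any sequences $2\le h,\ell\le n$. This includes Gabriel's method. Any list of $r\times r$ holdouts with $r\ge n/2$ and $n-r\to\infty$ is also regular.

3.2. *Expected prediction error.* Let $G$ be a function of $D$. Given $D$, each entry of $BGC$ has mean $a\tau f'Ge$ and variance

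$$V(G)=a^2M|Ge|^2+a^2N|G'f|^2+\|G\|_F^2 .$$

Its mean squared error as an estimate of $a$ is therefore

$$R(G)=a^2(1-\tau f'Ge)^2+V(G).$$

This is a special case of Lemma 2 of Owen and Perry (2009). Orthogonality of the singular vectors gives, for $i<j$,

$$V(G_j-G_i)=V(G_j)-V(G_i),\qquad V(G_k)\le\frac{a^2(M+N)+k}{\sigma_k^2}.\tag{3.2}$$

3.3. *The held out noise.* Up to a term that does not depend on $k$, the criterion $\operatorname{BCV}(k)$ equals

$$\frac1{rs}\operatorname{ave}\|\mu_A-\widehat A_k\|_F^2-2S_k,\qquad S_k=\frac1{rs}\operatorname{ave}\langle Z_A,\widehat A_k\rangle .\tag{3.3}$$

For small holdouts, $S_k$ is an average of many dependent terms. Such averages are usually controlled through stability of the fit, as in Austern and Zhou (2020). Stability is doubtful for an SVD truncated in a crowded part of the spectrum. The next lemma avoids it by using the linearity of $BGC$ in each row of $B$.

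LEMMA 1. *Suppose that the design satisfies condition 2. For each holdout let $\widehat A=BGC$, where $G$ is any function of $D$ with $\mathbb E\|\widehat A\|_F^2<\infty$. Then*

$$\mathbb E\Bigl(\frac1{rs}\operatorname{ave}\langle Z_A,\widehat A\rangle\Bigr)^2\le\frac{2w}n\cdot\frac1{rs}\operatorname{ave}\mathbb E\|\widehat A\|_F^2 .$$

PROOF. Extend each $\widehat A$ by zeros to an $n\times n$ matrix and let $Y=\operatorname{ave}\widehat A$. We must bound the second moment of $\sum_{ij}Z_{ij}Y_{ij}$.

In a holdout containing the cell $(i,j)$, row $i$ of $Z$ enters the prediction only through $B$. Hence $Y_{ij}$ does not involve $Z_{ij}$, and it is affine in row $i$ when the other rows are fixed.

Expand $Z_{ij}Y_{ij}=\sum_{\mathcal S}F_{ij,\mathcal S}$ in the orthogonal ANOVA decomposition of Efron and Stein (1981), indexed by sets $\mathcal S$ of cells. The term $F_{ij,\mathcal S}$ vanishes unless $\mathcal S$ contains $(i,j)$ and at most one other cell of row $i$. For a given $\mathcal S$, at most $2n$ cells $(i,j)$ qualify. Therefore

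$$\mathbb E\Bigl(\sum_{ij}Z_{ij}Y_{ij}\Bigr)^2=\sum_{\mathcal S}\mathbb E\Bigl(\sum_{ij}F_{ij,\mathcal S}\Bigr)^2\le2n\sum_{ij}\sum_{\mathcal S}\mathbb EF_{ij,\mathcal S}^2=2n\sum_{ij}\mathbb EY_{ij}^2 .$$

By condition 2 and Cauchy–Schwarz, $Y_{ij}^2\le(wrs/n^2)\operatorname{ave}\widehat A_{ij}^2$. Dividing by $(rs)^2$ gives the result. □

**4. The retained block.** Here we study one matrix $D$ with $M\asymp N\to\infty$ and any sequence $a$. Taking $M=N=n$ gives the same statements for $X$. Define

$$t_k=(c_0\nu^2/k)^{1/\alpha},\qquad K=c_0\nu^2\tau^{-\alpha}=c_0\,\rho^{1-\alpha/2}\,n^2\kappa^{-\alpha}.\tag{4.1}$$

About $k$ noise entries of $D$ exceed $t_k$ in magnitude, and about $K$ exceed $\tau$.

4.1. *Singular values.* We separate large from small entries, as Auffinger, Ben Arous and Péché (2009) do for fixed $k$. We also need a negative moment, so that rare holdouts with a small $\sigma_k$ cannot dominate the average.

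LEMMA 2. *Let $k\to\infty$ with $k\le\nu^{\gamma'}$ for a fixed $\gamma'<2-\alpha/2$. Then $\sigma_k/t_k\to1$ in probability, and $\mathbb E(t_k/\sigma_k)^4=O(\log^8\nu)$.*

PROOF. Call a noise entry large if its magnitude exceeds $t_k/\log^2\nu$. We have $t_k\gtrsim\nu^{(2-\gamma')/\alpha}$, and this exponent exceeds $1/2$. By (2.2), the remaining entries form a matrix of norm $o_p(t_k)$.

An entry is large with probability $O(k\nu^{-2}\log^{2\alpha}\nu)$. The expected number of large entries that share a row or column with another one is thus $O(k^2\nu^{-1}\log^{4\alpha}\nu)=o(k)$. These entries and the signal together form a matrix of rank $o_p(k)$.

The other large entries lie in distinct rows and columns, so their magnitudes are the nonzero singular values of the matrix they form. For fixed $x>0$, the number of them above $xt_k$ is $kx^{-\alpha}(1+o_p(1))$. Weyl's inequality gives the first claim.

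Now let $d=\lceil\log^2\nu\rceil$ and take $d$ disjoint $\lfloor M/d\rfloor\times\lfloor N/d\rfloor$ blocks of $D$. By the first claim, the $k$th singular value of each is $t_kd^{-2/\alpha}(1+o_p(1))$. The blocks are i.i.d., so eventually $\Pr(\sigma_k<t_k/d)\le2^{-d}$.

In a $k\times k$ block, the least singular value is at least $k^{-1/2}$ times the least distance from a row to the span of the others. A unit normal to that span has a coordinate of magnitude at least $k^{-1/2}$. Since the density is bounded, the least singular value is below $x$ with probability $O(k^2x)$. Nine disjoint blocks give $\Pr(\sigma_k\le x)\lesssim(k^2x)^9$, and so $\mathbb E\sigma_k^{-8}\lesssim k^{16}$. By Cauchy–Schwarz,

$$\mathbb E(t_k/\sigma_k)^4\le d^4+O(t_k^4k^82^{-d/2})=d^4+o(1).\qquad\square$$

4.2. *Singular vectors.* Put $z=Z_Df$, $\tilde z=Z_D'e$ and $\zeta^2=|z|^2+|\tilde z|^2$. Then $\mathbb E\zeta^2=M+N$, however large $\|Z_D\|$ may be. Let

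$$p_i=e'u_i,\qquad q_i=f'v_i,\qquad\omega_k^2=2-\sum_{i\le k}(p_i^2+q_i^2).$$

The following are residual bounds in the manner of Wedin (1972).

LEMMA 3. *For all $i$ and $k$,*

$$(\sigma_i-\tau)^2(p_i^2+q_i^2)\le(u_i'z)^2+(v_i'\tilde z)^2,\tag{4.2}$$

$$(\tau-\sigma_{k+1})\,\omega_k\le\zeta,\tag{4.3}$$

$$|1-\tau f'G_ke|\le\omega_k^2+|f'G_kz|.\tag{4.4}$$

PROOF. We have $Df=\tau e+z$ and $D'e=\tau f+\tilde z$. Hence $\sigma_iq_i-\tau p_i=u_i'z$ and $\sigma_ip_i-\tau q_i=v_i'\tilde z$, which give (4.2).

Let $e_\perp$ and $f_\perp$ be the parts of $e$ and $f$ orthogonal to the first $k$ left and right singular vectors, so that $\omega_k^2=|e_\perp|^2+|f_\perp|^2$. Projecting the same two equations gives

$$\tau|e_\perp|\le\sigma_{k+1}|f_\perp|+|z|,\qquad\tau|f_\perp|\le\sigma_{k+1}|e_\perp|+|\tilde z|,$$

and (4.3) follows. Finally, $\tau f'G_ke=f'G_k(Df-z)=1-|f_\perp|^2-f'G_kz$. □

4.3. *Loss of the final fit.* Because $\mu$ has rank one, the Eckart–Young theorem gives

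$$L(k)\ge\sum_{i=2}^k\sigma_i(X)^2.\tag{4.5}$$

Lemma 2 with $k=\lceil\log n\rceil$ shows that $\sigma_2(X)\ge n^{2/\alpha}/\log n$ with high probability.

Next apply Lemma 3 to $X$, on the event $\|Z\|\le(1-\varepsilon)\kappa$. There $\omega_1\le\zeta/(\varepsilon\kappa)$. The identity $\widehat X^{(1)}-\mu=-\kappa ef_\perp'+Zv_1v_1'$ gives $\sqrt{L(1)}\le2\kappa\omega_1+\zeta$. Thus, for fixed $\varepsilon>0$,

$$L(1)=O_p(n)\quad\text{on the event }\|Z\|\le(1-\varepsilon)\kappa.\tag{4.6}$$

**5. Lower bounds.** We first show that BCV will not stop among singular values that exceed the retained signal.

5.1. *The selected rank.* Fix $\varepsilon>0$. Let $\phi_k$ be the fraction of holdouts for which $\sigma_k\ge(1+\varepsilon)\tau$, with $\phi_0=1$.

LEMMA 4. *Let the design be regular, and suppose that $\nu^{\beta+\delta}\le\tau\le\nu^{2/\alpha}$ for a fixed $\delta>0$. Put $k_0=\lceil K\log\nu\rceil$. Then, uniformly in $0\le k\le k_0$,*

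$$\operatorname{BCV}(k)-\operatorname{BCV}(k_0)\ge a^2(\phi_k-o_p(1)).$$

PROOF. We have $c_0\le K\le c_0\nu^{\gamma-\alpha\delta}$ and $t_{k_0}\sim\tau(\log\nu)^{-1/\alpha}$. By Lemma 2, $\sigma_{k_0}=o_p(\tau)$ and $\mathbb E(\tau/\sigma_{k_0})^4$ is at most a power of $\log\nu$. Also

$$\nu/\tau^2\le\nu^{1-2\beta},\qquad K\nu^2/\tau^4=c_0\nu^4/\tau^{4+\alpha}\le c_0\nu^{-\delta}.$$

So (3.2) gives, for some $\eta>0$,

$$\mathbb EV(G_{k_0})\lesssim a^2\nu^{-\eta}.\tag{5.1}$$

We begin with the noise term in (3.3). Apply Lemma 1 to $G_j-G_i$, and use (3.2) and $\sum_i|p_iq_i|\le1$. For disjoint intervals $(i,j]$ in $(0,k_0]$,

$$\sum\mathbb E(S_j-S_i)^2\le\frac{2w}n\,\mathbb E\Bigl(\frac{a^2\tau^2}{\sigma_{k_0}^2}+V(G_{k_0})\Bigr).$$

By (2.5), $\mathbb E\max_{k\le k_0}S_k^2$ is at most $a^2/n$ times a power of $\log\nu$. Since $na^2\ge\tau^2/\nu\ge\nu^{2\beta-1}$, we get $\max_{k\le k_0}|S_k|=o_p(a^2)$.

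Next consider rank $k_0$. By (4.3), the bounded variable $\omega_{k_0}$ tends to zero in probability. The quantity $|f'G_{k_0}z|$ is at most $\zeta/\sigma_{k_0}$. Because $z=Df-\tau e$, it is also at most $1+\tau/\sigma_{k_0}$. Hence, by Cauchy–Schwarz,

$$\mathbb E(f'G_{k_0}z)^2\le\mathbb E\Bigl[\frac\zeta\tau\cdot\frac\tau{\sigma_{k_0}}\Bigl(1+\frac\tau{\sigma_{k_0}}\Bigr)\Bigr]\to0 .$$

With (4.4) and (5.1) this yields $\mathbb ER(G_{k_0})=o(a^2)$. By Markov's inequality,

$$\frac1{rs}\operatorname{ave}\|\mu_A-\widehat A_{k_0}\|_F^2=o_p(a^2).\tag{5.2}$$

Finally, fix a holdout and a cell in it. Let $U$ be the largest absolute prediction for that cell among the ranks $k\le k_0$ with $\sigma_k\ge(1+\varepsilon)\tau$, with $U=0$ if there are none. For these ranks, (4.2) bounds the conditional mean of the prediction by

$$a\tau|f'G_ke|\le a\sum_{i\le k}|p_iq_i|\le\frac{a\zeta^2}{\varepsilon^2\tau^2}.$$

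By (2.5), (3.2) and (5.1), the largest deviation from the conditional mean, over all $k\le k_0$, has mean square $o(a^2)$. Thus $\mathbb EU=o(a)$. Since $(a-x)^2\ge a^2-2a|x|$, averaging over cells and holdouts gives

$$\frac1{rs}\operatorname{ave}\|\mu_A-\widehat A_k\|_F^2\ge a^2\phi_k-o_p(a^2)$$

uniformly in $k\le k_0$. Substituting the three estimates into (3.3) completes the proof. □

THEOREM 1. *In model (3.1), let the design be regular. Suppose that $\tau\ge\nu^{\beta+\delta}$ for a fixed $\delta>0$, and that $\tau=o(\nu^{2/\alpha})$. Then $K\to\infty$ and, for every $x\in(0,1)$,*

$$\Pr(\hat k>xK)\to1.$$

PROOF. That $K\to\infty$ follows from (4.1). Let $k_1=\lfloor xK\rfloor$. By Lemma 2, $\sigma_{k_1}/\tau\to x^{-1/\alpha}$ in probability. Choose $\varepsilon<x^{-1/\alpha}-1$. Then $\mathbb E\phi_{k_1}\to1$, and $\phi_k\ge\phi_{k_1}$ for $k\le k_1$. By Lemma 4, with high probability rank $k_0$ beats every $k\le k_1$. □

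5.2. *The regret.* Theorem 1 can harm the final fit in two ways. If the retained block is large, BCV may take many terms when the best rank is zero. If it is small, a signal that leads the spectrum of $X$ may still lie below the outliers in $D$.

THEOREM 2. *In model (3.1), let the design be regular and let $\delta>0$.*

(a) *There is a sequence $a=a_n$ for which $\Pr(\operatorname{Reg}\ge n^{\gamma-\delta})\to1$.*

(b) *If $\rho\to\rho_0<1$, there is a sequence $a=a_n$ for which*

$$\liminf_n\Pr(\operatorname{Reg}\ge n^{4/\alpha-1-\delta})>0.$$

*When $\rho_0=0$ this probability tends to one.*

PROOF. Whenever Theorem 1 applies, we may use (4.5) and Lemma 2 for $X$ at $k=\lceil K/2\rceil$. With high probability,

$$L(\hat k)\gtrsim n^{4/\alpha}K^{1-2/\alpha}\gtrsim K\tau^2=\rho K\,L(0).\tag{5.3}$$

Suppose first that $\rho\to0$. Choose $a$ so that $K=\min(\log\nu,\log(1/\rho))$. Theorem 1 applies, and

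$$\kappa^\alpha/n^2=c_0\rho^{1-\alpha/2}/K\to\infty.$$

By (2.3) and (4.6), $L(1)=O_p(n)$. Then (5.3) shows that $\operatorname{Reg}/n^{4/\alpha-1}\to\infty$ in probability. This proves (b) for $\rho_0=0$.

For (a), use the choice just made for those $n$ with $\rho<1/\log n$, recalling that $4/\alpha-1>\gamma$. For the other $n$, take $\tau=\nu^{\beta+\delta'}$ with $0<\delta'<\min(\delta,\gamma)/\alpha$. Theorem 1 applies again. By (5.3), $\operatorname{Reg}\gtrsim\rho\,\nu^{\gamma-\alpha\delta'}$, which is of larger order than $n^{\gamma-\delta}$.

There remains (b) with $0<\rho_0<1$. Take $\tau=\nu^{2/\alpha}$ and choose $\varepsilon$ with $(1+2\varepsilon)\sqrt{\rho_0}<1-\varepsilon$. The event

$$\mathcal E=\{(1+2\varepsilon)\tau\le Z_{\max},\ \|Z\|\le(1-\varepsilon)\kappa\}$$

has probability at least $\Pr(\|Z\|\le(1-\varepsilon)\kappa)-\Pr(Z_{\max}<(1+2\varepsilon)\tau)$. By (2.3), this difference has a positive limit.

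The event $\mathcal E$ is invariant under row and column permutations. Given $\mathcal E$, the position of the largest noise entry is therefore uniform, and each holdout has it in $D$ with probability $\rho$. For such a holdout, $\sigma_1\ge Z_{\max}-a\ge(1+\varepsilon)\tau$ when $n$ is large. So $\mathbb E(\phi_1\mid\mathcal E)\ge\rho$, and hence $\Pr(\phi_1\ge\rho/2\mid\mathcal E)\ge\rho/2$.

By Lemma 4, the event $\mathcal E\cap\{\hat k\ge2\}$ has probability bounded away from zero. On it, (4.5) and (4.6) give $L(\hat k)\ge n^{4/\alpha}/\log^2n$ and $L(1)=O_p(n)$, apart from an event of vanishing probability. □

**6. Upper bounds.** We now show that $\beta$ cannot be lowered in Theorem 1 and that $\gamma$ cannot be raised in Theorem 2. Call a design *fixed* if it has a bounded number of holdouts and both $r/n$ and $s/n$ converge to limits in $(0,1)$. Fixed designs are regular and can be studied one holdout at a time. The design is fixed until the end of Theorem 4.

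Write $Y_1\prec Y_2$ if, for every $\delta>0$, with high probability $Y_1\le n^\delta Y_2$ simultaneously over the stated range of any indices. Put $k_*=\lceil n^\gamma\rceil$, so that $t_{k_*}\asymp n^\beta$. Then

$$t_k\prec\sigma_k\quad(1\le k\le k_*),\qquad\sigma_k\prec t_k\quad(2\le k\le k_*).\tag{6.1}$$

To see this, apply Lemma 2 at finitely many powers of $n$ with closely spaced exponents. Then use monotonicity, the bound $\sigma_2\le\|Z\|$, and (2.3). The second relation includes $k=1$ if $\kappa\le n^{2/\alpha}$. Both relations also hold for $X$.

6.1. *Two estimates.* Let $g_{jk}=\|G_k-G_j\|_F^2=\sum_{j<i\le k}\sigma_i^{-2}$.

LEMMA 5. *For each $\varepsilon>0$, with high probability, for all $0\le j<k\le\min(M,N)$,*

$$\|\widehat A_k-\widehat A_j\|_F^2\ge(1-\varepsilon)rs\,g_{jk},\qquad\|\mu_A-\widehat A_k\|_F^2\ge(1-\varepsilon)rs\,R(G_k).$$

PROOF. By (2.4), the variables $|Y|^2/\mathbb E|Y|^2$, for $Y$ affine in the noise, are uniformly integrable. Truncation at a constant level and Hoeffding's inequality show that an average of $m$ independent copies is below $1-\varepsilon/2$ with probability at most $\exp(-\eta m)$. Here $\eta>0$ does not depend on $Y$.

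Fix a matrix $G$ and a number $d$. Given $C$, apply this bound to the $r$ rows of $d\mathbf 1\mathbf 1'-BGC$. The mean squared length of a row is the sum of $(d-a\mathbf 1'Gc)^2+|Gc|^2$ over the $s$ columns $c$ of $C$. The bound applies again to this sum. Hence

$$\|d\mathbf 1\mathbf 1'-BGC\|_F^2\ge(1-\varepsilon)rs\bigl[(d-a\tau f'Ge)^2+V(G)\bigr],$$

except with probability at most $\exp(-\eta r)+\exp(-\eta s)$. Condition on $D$ and take a union bound over the $O(n^2)$ cases needed. □

The second estimate says that singular vectors whose singular values are large and away from $\tau$ are localized, and so nearly orthogonal to the signal. Its first step is a norm bound of the kind studied by Rebrova and Tikhomirov (2018).

LEMMA 6. *Fix $\varepsilon>0$ and let $\mathcal I_t=\{i:\sigma_i\ge t,\ |\sigma_i-\tau|\ge\varepsilon\tau\}$. For $1\le t\le n$,*

$$\max_{i\in\mathcal I_t}(|u_i|_1+|v_i|_1)\prec\frac nt,\qquad\sum_{i\in\mathcal I_t}(\sigma_i-\tau)^2(p_i^2+q_i^2)\prec n\Bigl(\frac n{t^2}\Bigr)^{1-2/\alpha}.$$

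PROOF. We first show that $\sup_{|x|=1}|Z_D'x|_1\prec n$. The entries of magnitude at most $\sqrt n$ form a matrix of norm $\prec\sqrt n$, by (2.2), so they contribute $\prec n$. Let $m_l$ be the sum of the magnitudes of the other entries in row $l$. Those entries contribute at most $(\sum_lm_l^2)^{1/2}$, and $\mathbb Em_l^2\le N+N^2/n\le2n$.

Now let $v=\sum_{i\in\mathcal I_t}d_iv_i$ be a unit vector. Then $v=D'x$ for $x=\sum_{i\in\mathcal I_t}d_iu_i/\sigma_i$. Here $|x|\le1/t$, and (4.2) gives $\tau|e'x|\le\zeta/(\varepsilon t)$. Therefore

$$|v|_1\le|Z_D'x|_1+\sqrt N\,\tau|e'x|\prec n/t .$$

For $2<\lambda<\alpha$, (2.4) gives $\mathbb E|\tilde z|_\lambda^\lambda\lesssim n$. By Hölder's inequality,

$$(v'\tilde z)^2\le|\tilde z|_\lambda^2\,|v|_1^{2-4/\lambda}\prec n(n/t^2)^{1-2/\lambda}.$$

The supremum of the left side over $v$ is $\sum_{i\in\mathcal I_t}(v_i'\tilde z)^2$. The left singular vectors are treated in the same way. Apply (4.2) and take $\lambda$ arbitrarily close to $\alpha$. □

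6.2. *The selected rank.*

THEOREM 3. *In model (3.1), let the design be fixed.*

(a) *If $\kappa\le n^\theta$ for a fixed $\theta<\beta$, then $\Pr(\hat k=0)\to1$.*

(b) *If $\kappa=n^\theta$ with $\beta<\theta<3/(2+\alpha)$, then*

$$\hat k=c_0\,\rho^{1-\alpha/2}\,n^{2-\alpha\theta}\,(1+o_p(1)).$$

(c) *For any sequence $a$ and any $\varepsilon\in(0,1)$, $\Pr\bigl(\hat k\ne1,\ \|Z\|\le(1-\varepsilon)\tau\bigr)\to0$.*

PROOF. We start with (b), where Theorem 1 supplies the lower bound. Fix $\varepsilon>0$, let $j=\lceil(1+\varepsilon)K\rceil$, and put $E_k=\|\mu_A-\widehat A_k\|_F^2$. Lemmas 2 and 3 give

$$R(G_j)=g_{0j}+O_p(1/n),\qquad g_{0j}\gtrsim K/\tau^2,$$

the latter with high probability. Also $nK/\tau^2\to\infty$, because $\theta<3/(2+\alpha)$.

The nonnegative ratio $E_j/(rsR(G_j))$ has mean 1 and is at least $1-o_p(1)$ by Lemma 5. It therefore tends to 1. For all $k\ge(1+\varepsilon)j$ we have $R(G_k)\ge g_{0k}\ge(1+\varepsilon)g_{0j}$, so $E_k\ge(1+\varepsilon-o_p(1))E_j$.

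Each of the variables $\langle Z_A,\mu_A-\widehat A_k\rangle/\sqrt{E_k}$ has mean square 1, so their maximum magnitude is $O_p(\sqrt n)=o_p(\sqrt{E_j})$. Thus, with high probability, every holdout prefers $j$ to every $k\ge(1+\varepsilon)j$. This proves (b).

For (a) put $j=0$, and for (c) put $j=1$. Let $F=\mu_A-\widehat A_j$ and $\Delta_k=\widehat A_k-\widehat A_j$.

In (c) we may assume that $\tau\ge n^{2/\alpha}/\log n$, by (2.3). We work on the event $\|Z_D\|\le(1-\varepsilon)\tau$, which depends only on $D$. There $\omega_1=O_p(\sqrt n/\tau)$, and $\sigma_1\ge\tau+e'z\ge\tau/2$ with high probability. Since $|u_1'z|\le|e'z|+\omega_1\zeta$ and $e'z=O_p(1)$, inequality (4.4) gives

$$a|1-\tau f'G_1e|=O_p(1/\tau+1/n).\tag{6.2}$$

Consequently $R(G_1)=O_p(1/n)$ and $\|F\|_F^2=O_p(n)$. It follows that $\|A-\widehat A_1\|_F^2-\|Z_A\|_F^2=O_p(n)$. On the other hand, $\|A\|_F^2-\|Z_A\|_F^2=a^2rs(1+o_p(1))$, which is of larger order. So rank 1 beats rank 0.

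In both cases it remains to exclude $k>j$. We have

$$\|A-\widehat A_k\|_F^2-\|A-\widehat A_j\|_F^2=\|\Delta_k\|_F^2-2\langle Z_A,\Delta_k\rangle-2\langle F,\Delta_k\rangle,$$

and we show that both inner products are $o_p(\|\Delta_k\|_F^2)$, uniformly in $k>j$.

The variable $\xi_k=\langle Z_A,\Delta_k\rangle/\|\Delta_k\|_F$ has mean square 1, so $\sum_k\xi_k^2/(k-j)=O_p(\log n)$. By Lemma 5 and (6.1), $(k-j)n^{2-4/\alpha}\prec\|\Delta_k\|_F^2$. This disposes of the first inner product.

For $k\ge k_*$, the same two results give $n^{2\beta}=n^{2+\gamma-2\beta}\prec\|\Delta_k\|_F^2$. Since $\|F\|_F$ is at most $n^\theta$ in (a) and is $O_p(\sqrt n)$ in (c), Cauchy–Schwarz handles the second inner product for these $k$. By Lemma 5 it now suffices to prove

$$\max_{j<k\le k_*}\frac{|\langle F,\Delta_k\rangle|}{n^2g_{jk}}=o_p(1).\tag{6.3}$$

*Proof of (6.3) in case* (a). Let $\bar b$ be the average row of $B$ and $\bar c$ the average column of $C$. Then

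$$\langle F,\Delta_k\rangle=rs\,a\sum_{i\le k}\sigma_i^{-1}(\bar b'v_i)(u_i'\bar c).$$

Here $\bar b'v_i$ and $u_i'\bar c$ differ from $a\sqrt Nq_i$ and $a\sqrt Mp_i$ by errors of variance $1/r$ and $1/s$. If $\chi_i$ is the sum of the two squared errors, then $k^{-1}\sum_{i\le k}\chi_i\le\sum_i\chi_i/i\prec1/n$.

With high probability $2\tau\le\sigma_k\le n$ for all $k\le k_*$. Lemma 6 with $t=\sigma_k$ gives

$$\frac{|\langle F,\Delta_k\rangle|}{n^2}\prec\frac a{\sigma_k}\Bigl[a^2n\Bigl(\frac n{\sigma_k^2}\Bigr)^{2-2/\alpha}+\frac kn\Bigr].$$

By (6.1), $k/\sigma_k^2\prec g_{0k}$ and $n^2\sigma_k^{-\alpha}\prec k$. So the ratio in (6.3) is

$$\prec a^3n^{1-2/\alpha}\sigma_k^{\alpha-3+4/\alpha}+a\sigma_k/n.$$

Now $\alpha-3+4/\alpha>0$, $\sigma_k\prec n^{2/\alpha}$ and $a\le n^{\beta-1}$. The second term is bounded by a negative power of $n$. So is the first, because its exponent is at most

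$$3\beta-\frac8\alpha+\frac8{\alpha^2}=-\frac{4(\alpha-2)(4-\alpha)}{\alpha^2(4+\alpha)}<0 .$$

*Proof of (6.3) in case* (c). Put $x=Z_Bv_1$ and $y=Z_C'u_1$. Then

$$F=d_0\mathbf 1\mathbf 1'+d_1\mathbf 1y'+d_2x\mathbf 1'+d_3xy',$$

with coefficients that depend only on $D$. The magnitude of $d_0$ is given by (6.2), while $|d_1|,|d_2|\lesssim n^{-1/2}$ and $|d_3|\le2/\tau$.

For $2\le i\le k_*$ we have $n^\beta\prec\sigma_i\le\min((1-\varepsilon)\tau,n)$. Let $\eta=(\beta-1/2)(1-2/\alpha)$. Lemma 6 with $t=\sigma_i$ gives

$$a\sqrt N|q_i|\prec n^{-\eta},\qquad\sum_l|v_{1l}v_{il}|\le\frac{|v_i|_1}{\sqrt N}+\omega_1\prec\frac{\sqrt n}{\sigma_i}.$$

Let $\mathbb E_D$ denote expectation given $D$. The contribution to $v_1'Z_B'Z_Bv_i$ from the off-diagonal entries of $Z_B'Z_B$ has mean zero and variance at most $2r$. Hence

$$\mathbb E_D|\mathbf 1'Bv_i|\le ra\sqrt N|q_i|+\sqrt r\prec n^{1-\eta},$$

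$$\mathbb E_D|x'Bv_i|\le\sqrt r\,a\sqrt N|q_i|+\sqrt{2r}+r\sum_l|v_{1l}v_{il}|\prec n^{3/2}/\sigma_i .$$

The same bounds hold for $\mathbf 1'C'u_i$ and $y'C'u_i$.

Write $\langle F,\Delta_k\rangle=\sum_{i=2}^kT_i$, where $T_i=\sigma_i^{-1}(Bv_i)'F(C'u_i)$. Since $B$ and $C$ are independent,

$$\mathbb E_D|T_i|\prec\frac1{\sigma_i}\Bigl(\frac{n^{2-2\eta}}{\sigma_i}+\frac{n^{2-\eta}}{\sigma_i}+\frac{n^3}{\sigma_i^3}\Bigr)\prec\frac{n^{2-\eta}}{\sigma_i^2}.$$

The maximum in (6.3) is at most $\sum_{i=2}^{k_*}|T_i|/(n^2g_{1i})$. The conditional mean of this sum is $\prec n^{-\eta}$, because

$$\sum_{i=2}^{k_*}\frac{\sigma_i^{-2}}{g_{1i}}\le1+\log\frac{g_{1k_*}}{g_{12}}=O_p(\log n).$$

Markov's inequality completes the proof. □

6.3. *The regret.*

THEOREM 4. *In model (3.1), let the design be fixed, with $\rho\to\rho_0$. For every $\delta>0$,*

$$\limsup_{n\to\infty}\ \sup_{a>0}\ \Pr(\operatorname{Reg}>n^{\gamma+\delta})\le1-\rho_0^{\alpha/2}.$$

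PROOF. We may suppose that $\delta<\beta-1/2$. Take any sequence $a$, fix $\varepsilon\in(0,1)$, and consider the disjoint events

$$\mathcal E_1=\{Z_{\max}\ge(1+\varepsilon)\kappa\},\qquad\mathcal E_2=\{\|Z\|\le(1-\varepsilon)\tau\}.$$

Let $x_1=c_0n^2((1+\varepsilon)\kappa)^{-\alpha}$ and $x_2=c_0n^2((1-\varepsilon)\tau)^{-\alpha}$. By (2.3), the probability that neither event occurs is

$$\exp(-x_1)-\exp(-x_2)+o(1)\le1-\frac{x_1}{x_2}+o(1)=1-\rho_0^{\alpha/2}\Bigl(\frac{1-\varepsilon}{1+\varepsilon}\Bigr)^\alpha+o(1).$$

As $\varepsilon$ is arbitrary, it suffices to bound the regret on each event, discarding events of vanishing probability.

On $\mathcal E_2$, Theorem 3(c) gives $\hat k=1$. By (4.5), (4.6) and $L(0)=\kappa^2\ge\|Z\|^2$, this is the best rank.

On $\mathcal E_1$ we have $\sigma_1(X)\ge Z_{\max}-a\ge(1+\varepsilon/2)\kappa$. Since $L(k)\ge(\sigma_1(X)-\kappa)^2$ for $k\ge1$, it follows that $\min_kL(k)\ge\varepsilon^2\kappa^2/4$. If $\kappa\le n^{\beta-\delta/3}$, then $\hat k=0$ by Theorem 3(a), and $\operatorname{Reg}\le4/\varepsilon^2$.

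Suppose instead that $\kappa>n^{\beta-\delta/3}$. Some holdout has $\|A-\widehat A_{\hat k}\|_F\le\|A\|_F$. For that holdout, with $\xi_k$ defined as above for $j=0$,

$$\|\widehat A_{\hat k}\|_F\le2\kappa+2\max_k|\xi_k|=2\kappa+O_p(\sqrt n)\le3\kappa.$$

Lemma 5 and $\sigma_i\le\sigma_i(X)$ then give $n^2\sum_{i\le\hat k}\sigma_i(X)^{-2}\lesssim\kappa^2$. Using (6.1) for $X$,

$$\begin{aligned}L(\hat k)&\le2\kappa^2+2\sum_{i\le k_*}\sigma_i(X)^2+2\sigma_{k_*}(X)^4\sum_{i\le\hat k}\sigma_i(X)^{-2}\\&\prec\kappa^2+n^{\gamma+2\beta}+n^{4\beta-2}\kappa^2\lesssim n^{\gamma+2\delta/3}\kappa^2.\qquad\square\end{aligned}$$

COROLLARY 1. *In model (3.1), say that a regular design achieves the exponent $g$ if $\sup_{a>0}\Pr(\operatorname{Reg}>n^g)\to0$.*

(a) *No regular design achieves any $g<\gamma$.*

(b) *There is a sequence $h_n\to\infty$ for which $(h_n\times h_n)$-fold BCV achieves every $g>\gamma$.*

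(c) *A regular design that achieves some $g<4/\alpha-1$ must have $\rho\to1$.*

PROOF. Part (a) is Theorem 2(a), and part (c) is Theorem 2(b) along a subsequence. For fixed $h\ge2$, the $(h\times h)$-fold design has $1-\rho_0^{\alpha/2}=1-(1-1/h)^\alpha<4/h$. By Theorem 4, it satisfies $\sup_a\Pr(\operatorname{Reg}>n^{\gamma+1/h})\le4/h$ for all $n$ beyond some $n_h$. Let $h_n\to\infty$ slowly enough that $n\ge\max(h_n,n_{h_n})$. □

6.4. *Summary.* Table 1 collects the results for fixed designs. The best rank is zero in its first two rows, because there $\sigma_1(X)/\kappa\to\infty$.

TABLE 1
*Ranks that occur with high probability for a fixed design when $\kappa=n^\theta$. Here $K=c_0\rho^{1-\alpha/2}n^{2-\alpha\theta}$*

| Signal strength | Best rank | BCV rank |
|---|---|---|
| $\theta<4/(4+\alpha)$ | 0 | 0 |
| $4/(4+\alpha)<\theta<2/\alpha$ | 0 | at least $(1-o(1))K$, and asymptotic to $K$ if $\theta<3/(2+\alpha)$ |
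| $\theta>2/\alpha$ | 1 | 1 |

The exponent of $\rho$ in $K$ is negative. In the range of Theorem 3(b), holding out more data thus raises the selected rank. For standardized $t_3$ noise that range is $4/7<\theta<3/5$. There $(2\times2)$-fold BCV asymptotically selects 1.8 times as many terms as $(10\times10)$-fold BCV.

**7. Discussion.** For Gaussian noise, the mismatch between BCV and the truncated SVD is a shift in a threshold, which the holdout size can correct. For the tails in (2.1), no regular design corrects it. The two procedures treat outliers differently. The prediction $BG_kC$ divides by an outlying singular value, while $\widehat X^{(k)}$ multiplies by it.

The held out predictions can themselves be good. In the middle row of Table 1, equation (5.2) exhibits a rank at which their mean squared error is $o_p(a^2)$ per cell. Every truncated SVD of $X$ has mean squared error at least $a^2$ there. The loss comes from carrying the rank over from one estimator to the other.

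The example also limits what a large selected rank can show. Heavy tailed noise with a negligible signal gives $\hat k=0$, as Owen and Perry's reasoning suggests. One moderately weak factor in the same noise gives a rank that grows like a power of $n$. A large $\hat k$ together with localized singular vectors therefore need not indicate more than one factor. We draw no conclusion about their microarray data, which are far from square.

The lower bounds extend to any class of signals containing the constant matrices. The matching upper bound is proved only for model (3.1) and its sign changes, so a richer class could have a larger exponent. We have not determined whether $1\times1$ holdouts attain $\gamma$. Nor do we treat retained blocks with unbounded aspect ratio, or BCV after a random rotation of $X$.

## REFERENCES

AUDDY, A. and YUAN, M. (2021). On estimating rank-one spiked tensors in the presence of heavy tailed errors. arXiv:2107.09660.

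AUFFINGER, A., BEN AROUS, G. and PÉCHÉ, S. (2009). Poisson convergence for the largest eigenvalues of heavy tailed random matrices. *Ann. Inst. H. Poincaré Probab. Statist.* **45** 589–610. arXiv:0710.3132.

AUSTERN, M. and ZHOU, W. (2020). Asymptotics of cross-validation. arXiv:2001.11111.

DIACONU, S. (2022). Finite rank perturbations of heavy-tailed Wigner matrices. arXiv:2208.02756.

DING, J., HOPKINS, S. B. and STEURER, D. (2020). Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. arXiv:2008.13735.

EFRON, B. and STEIN, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

GABRIEL, K. R. (2002). Le biplot, outil d'exploration de données multidimensionnelles. *J. Soc. Française Statist.* **143** 5–55.

HEINY, J. and MIKOSCH, T. (2017). Eigenvalues and eigenvectors of heavy-tailed sample covariance matrices with general growth rates: The iid case. *Stochastic Process. Appl.* **127** 2179–2207.

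OWEN, A. B. and PERRY, P. O. (2009). Bi-cross-validation of the SVD and the nonnegative matrix factorization. *Ann. Appl. Stat.* **3** 564–594.

OWEN, A. B. and WANG, J. (2016). Bi-cross-validation for factor analysis. *Statist. Sci.* **31** 119–139.

PERRY, P. O. (2009). Cross-validation for unsupervised learning. Ph.D. thesis, Stanford Univ. arXiv:0909.3052.

REBROVA, E. and TIKHOMIROV, K. (2018). Coverings of random ellipsoids, and invertibility of matrices with i.i.d. heavy-tailed entries. *Israel J. Math.* **227** 507–544.

ROY, S., GHOSH, A. and BASU, A. (2025). Robust rank estimation for noisy matrices. arXiv:2510.19583.

SOSHNIKOV, A. (2004). Poisson statistics for the largest eigenvalues of Wigner random matrices with heavy tails. *Electron. Comm. Probab.* **9** 82–91.

TROPP, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* **8** 1–230.

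WEDIN, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* **12** 99–111.
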